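# Undecidability of Shifted Passivity and Global Stability of Quadratic Affine Port-Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-port port-Hamiltonian systems with quadratic Hamiltonian, affine interconnection matrix, constant positive definite dissipation, and rational coefficients. A known matrix inequality guarantees shifted passivity of their forced equilibria, and we ask what can happen when it fails. We prove that a compact set of positive constant inputs is the set on which some such system lacks a globally exponentially stable equilibrium if and only if its complement is the union of a computable sequence of rational open intervals. The system can be chosen so that strict shifted passivity fails on the same set. Moreover, every positive lower semicomputable number is the input level at which some such system loses both shifted passivity and global stability. Hence, for each $\varepsilon>0$, there is one fixed system for which no algorithm decides either property from the rational input value, even among inputs that pass the matrix test once the dissipation is multiplied by $1+\varepsilon$. Equilibrium-independent passivity is also undecidable in a fixed dimension. The dimensions involved are large and are not estimated.

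## 1. Introduction

A physical system under load operates at an equilibrium where its input and output do not vanish. To analyze it by passivity methods, one needs a dissipation inequality for the deviations from these values. This property is called *shifted passivity*. When it holds at all equilibria, it is called equilibrium-independent passivity [1, 2].

Port-Hamiltonian (pH) systems are passive by construction, but they need not be shifted passive. Sufficient conditions are available for constant structure matrices [3], under integrability assumptions [4], and for monotone structures [5]. Monshizadeh, Monshizadeh, Ortega and van der Schaft [6] treated state-dependent matrices. For *quadratic affine* systems, which include the synchronous generator and the rigid body, their condition is a single constant matrix inequality, and they propose reducing its conservatism as a direction for research. The same inequality underlies the energy method of hydrodynamics, where nonquadratic Lyapunov functions have been used to go beyond it [7, 8]. The natural goal of such work is an exact criterion, or at least an algorithm for the critical load. The class looks favorable: the equations have degree two, the nonlinearity conserves energy, and all solutions enter a known ellipsoid.

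We show that this goal cannot be reached, and we describe what occurs instead. For systems with rational data and positive definite dissipation, we characterize the compact sets of positive inputs on which global exponential stability can fail. The only restriction is one of computability, and strict shifted passivity can fail on exactly the same sets. We also show that the critical load for shifted passivity, with *arbitrary* storage functions, can be a noncomputable number arbitrarily close to the bound of [6]. This happens with one port, identity energy and dissipation matrices, and equilibria that are locally strictly shifted passive at every load.

Undecidability of stability is known for saturated linear systems [9]. Korda [10] proved it for polynomial vector fields, and Shevchenko, Liu and Liu [11] proved it for global asymptotic stability in every degree at least three. These results involve neither ports nor an energy balance. In particular, the degree reduction of [11] controls the solutions outside an embedded variety by a cubic penalty, which is not available in our class. Torres de Lizaur [12] embeds polynomial flows on spheres in energy-preserving quadratic systems, but only as invariant manifolds. Here we must control all initial states and all input signals, using lossless quadratic couplings only.

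We use the projective and Veronese lifts that appear in [10, 11, 12]. The amplitude equations are inspired by Waleffe's self-sustaining process [13], and the storage functions come from the duality between auxiliary functions and stationary measures [14, 15]. The discrete part adapts Hooper's recursion [16] in its reversible form [17], the representation of reals by Beatty sequences [18], and the coding of words by Cantor sets [19].

Section 2 formulates the problem. Section 3 proves the main results, given a polynomial vector field that is constructed in Section 4. Section 5 draws the consequences for three choices of the input set, and Section 6 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$. A bar marks an equilibrium value and a tilde the deviation from it, so $\tilde x=x-\bar x$. We write $\rho=\|\tilde x\|^2$ and set $\min\emptyset=+\infty$. The letters $c,C$ in estimates denote positive constants that may change from line to line.

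## 2. Problem Formulation

Consider the pH system with Hamiltonian $H(x)=\frac12x^\top Qx$,

$$\dot x=(J(x)-R)Qx+Gu,\qquad y=G^\top Qx,\qquad J(x)=J_0+\sum_{i=1}^nx_iJ_i, \tag{1}$$

where $x\in\mathbb R^n$, $u,y\in\mathbb R$, the $J_i$ are skew-symmetric, and $Q,R$ are positive definite. We call (1) a *rational system* if all these matrices have rational entries. Let $\bar x$ be an equilibrium for the constant input $\bar u$.

**Definition 1.** The system is *shifted passive* at $\bar x$ if there is a differentiable $V:\mathbb R^n\to\mathbb R_{\ge0}$ with $\dot V\le\tilde u\tilde y$ for all $(x,u)$. It is *strictly shifted passive* if there is a smooth $V$ with

$$c\rho\le V\le C\rho,\qquad \dot V\le\tilde u\tilde y-c\rho$$

for all $(x,u)$. The local version requires this only for $x$ near $\bar x$.

Strict shifted passivity implies that $\bar x$ is globally exponentially stable (GES) for $u=\bar u$, and hence globally asymptotically stable (GAS).

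With $B=\sum_{i=1}^nJ_iQ\bar x\,e_i^\top Q^{-1}$, the shifted Hamiltonian $\mathcal H=\frac12\tilde x^\top Q\tilde x$ satisfies

$$\dot{\mathcal H}=\tilde u\tilde y+\tfrac12(Q\tilde x)^\top(B+B^\top-2R)(Q\tilde x). \tag{2}$$

The sufficient condition of [6] is therefore

$$B+B^\top-2R\le0. \tag{3}$$

We ask which sets of inputs can give shifted passive, or globally stable, equilibria once (3) is dropped. The answer uses two standard notions.

**Definition 2.** A set $U\subseteq\mathbb R$ is *effectively open* if it is the union of a computable sequence of open intervals with rational endpoints. Its complement is then *effectively closed*. A real number is *lower semicomputable* if it is the supremum of a computable sequence of rationals.

## 3. Main Results

**Theorem 3.** *Let $K\subset(1,\infty)$ be compact and effectively closed. There are a rational system with $Q=R=I$, a rational vector $g$, and $\delta>0$ such that $\bar x=\bar ug$ is an equilibrium for every $\bar u\in\mathbb R$, with the following properties.*

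1. *Condition (3) holds if and only if $|\bar u|\le1$.*
2. *The system is locally strictly shifted passive at $\bar x$ for every $\bar u$.*
3. *The equilibrium is GES if $\bar u\notin K$, and it is not GAS if $\bar u\in K$.*
4. *The system is strictly shifted passive at $\bar x$ if $\bar u<\min K$. It is not shifted passive at $\bar x$ if $k<\bar u<k+\delta$ for some $k\in K$.*

**Theorem 4.** *For a compact set $K\subset(0,\infty)$, the following are equivalent.*

1. *$K$ is effectively closed.*
2. *Some rational system has a GES equilibrium exactly for the inputs $\bar u\notin K$.*
3. *For some rational system, the inputs with a GES equilibrium and the inputs with a strictly shifted passive equilibrium both form the set $\mathbb R\setminus K$.*

### 3.1. Construction of the system

Fix $K$ as in Theorem 3. We first choose a coupling constant $\eta$. For $k\in K$, consider

$$\begin{aligned}\dot{\hat d}&=-\hat d-\hat a,&\dot{\hat a}&=-\hat a+\hat d+2k-\tfrac12\eta^2\kappa wr,\\ \dot w&=-w+2\kappa\hat ar-r^2,&\dot r&=(w-1)r.\end{aligned} \tag{4}$$

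For $\eta=0$ and $\kappa=1$, there is an equilibrium $(\hat d,\hat a,w,r)=(-k,k,1,r_k)$ with $r_k=k+\sqrt{k^2-1}$. Its Jacobian is block triangular, with the Hurwitz diagonal blocks

$$\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\qquad\begin{bmatrix}-1&2(k-r_k)\\r_k&0\end{bmatrix}.$$

Local quadratic Lyapunov functions and compactness of $K$ give a rational $\eta\in(0,\frac12]$ with the following property. For every $k\in K$ and every continuous $\kappa:[0,\infty)\to[1-\eta,1]$, the solution of (4) starting at that point satisfies

$$w(t)\ge\tfrac12,\qquad r(t)\ge\tfrac12\qquad(t\ge0). \tag{5}$$

Put $K'=(4/\eta)K$. We prove Theorem 3 with $K'$ in place of $K$, and with the bound $4/\eta$ in item 1. Multiplying $G$ by $4/\eta$ then gives the stated form.

From now on, effective closedness enters the construction only through the next assumption. Proposition 11 shows that it can always be met.

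**Assumption 1.** $f$ is a polynomial vector field on $\mathbb R^N$ with rational coefficients and first component $f_1=0$. There is a constant $C_f$ such that:

- (a) for each $p\in K'$, some solution of $\dot X=f(X)$ has $X_1=p$ and $\|X(t)\|\le C_f$ for all $t\ge0$;
- (b) every solution with $X_1\notin K'$ tends to infinity at the right end of its interval of existence.

Choose an odd integer $D\ge3$ with $D>\deg f$, and a rational $\gamma>0$ with $(1+\gamma^2C_f^2)^{-D/2}\ge1-\eta$. For $\theta=(\theta_0,\theta')\in\mathbb R^{1+N}$, set

$$X=\frac{\theta'}{\gamma\theta_0},\qquad\hat f(\theta)=\big(0,\ \gamma\theta_0^{D-1}f(X)\big),\qquad S(\theta)=\hat f(\theta)\theta^\top-\theta\hat f(\theta)^\top.$$

The entries of $S$ are homogeneous polynomials of degree $D$. Thus $S(\theta)=\hat S(\theta^{\otimes D})$ for a rational linear map $\hat S$ from $(\mathbb R^{1+N})^{\otimes D}$ to the skew-symmetric matrices. For a tensor $z$, define the skew-symmetric matrix

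$$\Omega(z)=\sum_{j=1}^DI^{\otimes(j-1)}\otimes\hat S(z)\otimes I^{\otimes(D-j)}$$

and the linear forms $\ell=z_{00\cdots0}$ and $\ell_1=\gamma^{-1}z_{10\cdots0}$.

Since $D$ is odd, the cone $\mathcal C=\{\theta^{\otimes D}\}$ consists of the symmetric tensors whose first flattening has rank at most one. Take the $2\times2$ minors of this flattening and the squares of the symmetry relations. They give finitely many symmetric rational matrices $P_1,P_2,\dots$ such that

$$\mathcal C=\{z:z^\top P_iz=0\text{ for all }i\ge1\}.$$

The state is $x=(s,b,a,w,\xi)$ with $\xi=(z,v,h)$ and $v=(v_0,v_1,\dots)$. Here $s,b,a,w,h$ and the $v_i$ are scalars. The system is

$$\begin{aligned}
\dot s&=-s+u,\\
\dot b&=-b-a+u,\\
\dot a&=-a+b-\eta w\ell,\\
\dot w&=-w+\eta a\ell-\|\xi\|^2,\\
\dot z&=(w-1)z+\Omega(z)z-v_0(\nabla\ell_1-s\nabla\ell)-\textstyle\sum_{i\ge1}v_iP_iz,\\
\dot v_0&=(w-1)v_0+\ell_1-s\ell-hv_0,\\
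\dot v_i&=(w-1)v_i+z^\top P_iz-hv_i\qquad(i\ge1),\\
\dot h&=(w-1)h+\|v\|^2,\\
y&=s+b.
\end{aligned} \tag{6}$$

Apart from $-x$, the input and $\Omega(z)z$, all terms come in skew-symmetric pairs with affine coefficients. These pairs couple $(b,a)$, $(a,w)$, $(w,\xi)$, $(z,v)$ and $(v,h)$. Hence (6) is a rational system with $Q=R=I$.

The point $\bar s=\bar u$, $\bar a=\bar b=\bar u/2$, $\bar w=0$, $\bar\xi=0$ is an equilibrium, and

$$\dot{\mathcal H}=\tilde u\tilde y-\rho+\eta\bar a\,w\ell. \tag{7}$$

Comparing with (2), we see that (3) is equivalent to $\eta|\bar a|\le2$, that is, to $|\bar u|\le4/\eta$. This proves item 1 of Theorem 3.

Write $d=b-s$ and $r=\|\xi\|$. Then

$$\dot d=-d-a,\qquad\dot a=-a+d+s-\eta w\ell,\qquad\dot r=(w-1)r,\qquad\frac{d}{dt}\frac hr=\frac{\|v\|^2}r, \tag{8}$$

the last two where $r>0$. The last identity explains the design. The bounded ratio $h/r$ increases whenever $v\neq0$, and $v$ is driven by any violation of the constraints $z\in\mathcal C$ and $\ell_1=s\ell$. Stationary behavior must therefore respect these constraints, in a sense made precise in Lemma 7.

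### 3.2. Loss of stability and of shifted passivity

Let $\zeta=(\tilde d,\tilde a,w,\xi)$. The equations for $\zeta$ do not contain $u$ and are affine in $s$. On $\{\ell\ne0\}$ put $p=\ell_1/\ell$, and define

$$\mathcal M=\{\zeta:v=0,\ z\in\mathcal C,\ \ell\ne0\},\qquad W=d^2+a^2+w^2+r^2.$$

The set $\mathcal M$ is a closed submanifold of $\{\ell\ne0\}$, with coordinates $(d,a,w,h,\theta)$, $\theta_0\ne0$. On it, $p=X_1$.

**Lemma 5.** *With $s$ replaced by $p$, the equations for $\zeta$ define a complete flow $\Phi_t$ on $\mathcal M$. Along it, $p$ is constant and*

$$\dot X=\|\theta\|^2\theta_0^{D-2}f(X),\qquad\dot W=-2W+2pa. \tag{9}$$

*A point that is recurrent in both time directions satisfies $p\in K'$ and $W\le p^2$.*

**Proof.** On $\mathcal M$ with $s=p$ we have $\dot v=0$, and the equation for $z=\theta^{\otimes D}$ is induced by

$$\dot\theta=\Big(\frac{w-1}D-\theta^\top\hat f(\theta)\Big)\theta+\|\theta\|^2\hat f(\theta).$$

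This gives tangency and the equation for $X$, so $\dot p=0$. The equation for $W$ follows from (6) and (8), and it excludes finite escape in either time direction. Moreover, $\theta_0$ solves a scalar homogeneous linear equation and cannot reach zero. Thus the flow is complete.

In one of the two time directions, $X$ moves forward along an orbit of $f$. If $p\notin K'$, that forward orbit is injective and tends to infinity by Assumption 1(b), which excludes recurrence. Finally, $\dot W\le-W+p^2$, so recurrence forces $W\le p^2$. ∎

**Proposition 6.** *Let $p\in K'$. For $\bar u=p$, the equilibrium of (6) is not GAS. For $p<\bar u<p+\eta/24$, the system is not shifted passive at $\bar x$.*

**Proof.** Choose a point of $\mathcal M$ with $h=0$, $\theta_0>0$, and $X$ equal to the initial value in Assumption 1(a). Its orbit under $\Phi_t$ gives a solution of (6) with $s=u=p$, which is bounded for $t\ge0$ by (9). Along it,

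$$\kappa:=\ell/r=(1+\gamma^2\|X\|^2)^{-D/2}\in[1-\eta,1].$$

The variables $(\eta d/2,\eta a/2,w,r)$ solve (4) with $k=\eta p/4$. Their initial values are still free, so we can arrange that (5) holds. This solution does not converge to the equilibrium, which proves the first claim.

Along the same solution, $w\ell\ge\frac18$ and $2b=p+\eta w\ell+\dot a-\dot b$. Hence

$$\liminf_{T\to\infty}\frac1T\int_0^Ty\,dt\ge\frac{3p}2+\frac\eta{16}.$$

Since $\bar y=3\bar u/2$, we obtain $\int_0^T\tilde u\tilde y\,dt\to-\infty$ whenever $0<\bar u-p<\eta/24$. No nonnegative storage function allows this. ∎

### 3.3. Existence of storage functions

Fix $\bar u$. In this subsection, a dot denotes the derivative along (6) with $u=\bar u$. Let $Y=\mathbb R^n\setminus\{\bar x\}$, and let $\mathcal T$ be the space of smooth functions of $\zeta$ with compact support in $\{\zeta\ne0\}$. We call a nonnegative Borel measure $\mu$ on $Y$ *balanced* if

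$$\int\rho\,d\mu<\infty\qquad\text{and}\qquad\int\dot\psi\,d\mu=0\quad\text{for all }\psi\in\mathcal T.$$

Such a measure may have infinite mass near $\bar x$.

The identity extends to more test functions. For smooth $\psi(\zeta)$,

$$|\psi|\le C\|\zeta\|^2\ \text{ and }\ \dot\psi\in L^1(\mu)\quad\Longrightarrow\quad\int\dot\psi\,d\mu=0. \tag{10}$$

To see this, note that $E=\mathcal H-\frac14\tilde y^2=\frac14\tilde d^2+\frac12(\tilde a^2+w^2+r^2)$ is a positive definite quadratic form in $\zeta$. By (7) and $\dot y=-\tilde y-\tilde a$, it satisfies $|\dot E|\le C\rho$. Take $\chi\in C_c^\infty(\mathbb R)$ with $\chi\ge0$ and $\chi(0)=1$, and put $\chi_j=\chi(j^{-1}\log E)$. Then $\chi_j\psi\in\mathcal T$ and $|\psi\dot\chi_j|\le C\rho/j$. Since $\dot\psi=0$ where $\zeta=0$, dominated convergence gives (10).

**Lemma 7.** *Let $\mu$ be balanced and $A=\{\ell\ne0\}$. Then $\mu(A)<\infty$, and the following hold for the restriction of $\mu$ to $A$.*

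1. *The conditional expectation of $s$ given $\zeta$ is $p$.*
2. *The $\zeta$-marginal is carried by $\mathcal M$ and is invariant under $\Phi_t$.*
3. *Almost everywhere, $p\in K'$ and $W\le p^2$.*

**Proof.** Let $\omega$ be a smooth function that vanishes near $-\infty$, with $\omega'$ compactly supported and $0\le\omega'\le1$. Applying (10) to $\omega(\log r)$ and using (8) gives

$$\int\omega'(\log r)\,d\mu=\int\omega'(\log r)\,w\,d\mu\le\frac12\int\omega'(\log r)\,d\mu+\frac12\int w^2\,d\mu.$$

Letting $\omega'\uparrow1$, we obtain $\mu\{r>0\}\le\int w^2d\mu<\infty$. In particular, $\mu(A)<\infty$.

Next, apply (10) to $\chi(j^{-1}\log r)\,h/r$. By (8),

$$\int_{r>0}\chi(j^{-1}\log r)\frac{\|v\|^2}r\,d\mu\le\frac Cj\int_{r>0}|w-1|\,d\mu.$$

The last integral is finite, so Fatou's lemma gives $v=0$ almost everywhere.

Testing with $\varphi v_i$ for $\varphi\in\mathcal T$ now yields

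$$\int\varphi\,z^\top P_iz\,d\mu=0\quad(i\ge1),\qquad\int\varphi\,(\ell_1-s\ell)\,d\mu=0.$$

The first identities show that $z\in\mathcal C$ almost everywhere. The last one is item 1.

Any $\psi\in C_c^\infty(\mathcal M)$ extends to an element of $\mathcal T$ supported in $\{\ell\ne0\}$. Since $\dot\psi$ is affine in $s$, item 1 allows us to replace $s$ by $p$ in $\int\dot\psi\,d\mu=0$. Thus the derivative of $\psi$ along $\Phi_t$ has integral zero. The flow is complete, so this also applies to $\psi\circ\Phi_t$, and $\int_A\psi\circ\Phi_t\,d\mu$ is constant in $t$. This proves item 2. Item 3 follows from Poincaré's recurrence theorem and Lemma 5. ∎

We now correct $\mathcal H$ near the equilibrium and near infinity. Choose a smooth function $\psi_0(\zeta)$ equal to $\frac12\eta^2\bar a^2r^2$ near $\zeta=0$ and to $\bar a\tilde a$ for large $\|\zeta\|$. Put

$$V_0=\mathcal H+\psi_0,\qquad L=-\dot V_0.$$

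Near $\bar x$ we have

$$L=\rho-\eta\bar aw\ell+\eta^2\bar a^2(1-w)r^2\ge\tfrac12\rho.$$

Since $\psi_0$ depends only on $\zeta$, a general input adds exactly $\tilde u\tilde y$ to $\dot V_0$. This proves item 2 of Theorem 3.

For large $\|\zeta\|$, we have $L=\rho+\bar a(\tilde a-\tilde b)$. On bounded sets of $\zeta$, we have $|L-\rho|\le C(1+|\tilde s|)$. Consequently,

$$|L|\le C\rho\ \text{ on }Y,\qquad L\ge\tfrac12\rho\ \text{ outside a compact subset of }Y. \tag{11}$$

**Proposition 8.** *If $\bar u\notin K'$, there are $\psi\in\mathcal T$, $c>0$ and $M\ge0$ such that $V=V_0+\psi$ satisfies*

$$\dot V\le-c\rho+M\tilde s^2. \tag{12}$$

*If $\bar u<\min K'$, one can take $M=0$.*

**Proof.** Let $\mu\neq0$ be balanced. We first show that $\int L\,d\mu>0$ in two cases:

- (i) $\bar u\notin K'$ and $\tilde s=0$ almost everywhere;
- (ii) $\bar u<\min K'$.

By (7) and (11), $|\dot\psi_0|\le C\rho$, so (10) gives $\int L\,d\mu=-\int\dot{\mathcal H}\,d\mu$. If $\mu(A)=0$, this equals $\int\rho\,d\mu>0$. In case (i), items 1 and 3 of Lemma 7 force $\mu(A)=0$.

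It remains to treat case (ii) with $\mu(A)>0$. The derivative of $\frac12(w^2+r^2)$ is $-w^2-r^2+\eta aw\ell$. It is integrable by Lemma 7, so its integral vanishes by (10). Hence $\int L\,d\mu=-\int\dot{\mathcal H}_1\,d\mu$, where

$$\mathcal H_1=\tfrac12(\tilde s^2+\tilde b^2+\tilde a^2)=\tilde s^2+\tilde s\tilde d+\tfrac12(\tilde d^2+\tilde a^2).$$

Outside $A$, we have $-\dot{\mathcal H}_1=2\mathcal H_1\ge0$. By Lemma 7, the derivative of $\tilde d^2+\tilde a^2$ has integral zero over $A$. Put $q=p-\bar u$, which is positive almost everywhere on $A$. Conditioning on $\zeta$ and using Jensen's inequality, we get

$$\begin{aligned}\int L\,d\mu&\ge\int_A\big[2\tilde s^2+\tilde s(2\tilde d+\tilde a)\big]d\mu\ge\int_A\big[2q^2+q(2\tilde d+\tilde a)\big]d\mu\\&=\int_A\Big[\tfrac32q^2+q(d+a)+q\big(d+\tfrac p2\big)\Big]d\mu.\end{aligned}$$

Along $\Phi_t$, the function $qd$ has derivative $-q(d+a)$. By (9), the function $qW/(2p)$ has derivative

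$$q\big(d+\tfrac p2\big)-\frac qp\Big[\big(d+\tfrac p2\big)^2+\big(a-\tfrac p2\big)^2+w^2+r^2\Big].$$

Both functions and their derivatives are essentially bounded on $A$, so both derivatives have integral zero by invariance. Since $q/p>0$, it follows that $\int L\,d\mu\ge\frac32\int_Aq^2d\mu>0$.

We now pass from measures to a function. Let $Y^*=Y\cup\{\infty\}$ be the one-point compactification of $Y$. For $\psi\in\mathcal T$ and $M\ge0$, define

$$\Lambda_{\psi,M}=\frac{L-\dot\psi+M\tilde s^2}\rho\ \text{ on }Y,\qquad\Lambda_{\psi,M}(\infty)=\tfrac12.$$

The function $\dot\psi/\rho$ vanishes near $\bar x$ and tends to zero as $\|x\|\to\infty$. By (11), $\Lambda_{\psi,M}$ is therefore bounded and lower semicontinuous. If $\bar u<\min K'$, we restrict to $M=0$ in what follows.

Fan's minimax theorem [20] permits exchanging $\min$ and $\sup$ for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Applied to the probability measures $\nu$ on $Y^*$, it gives

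$$\sup_{\psi,M}\min_\nu\int\Lambda_{\psi,M}\,d\nu=\min_\nu\sup_{\psi,M}\int\Lambda_{\psi,M}\,d\nu.$$

The inner supremum on the right is infinite unless $\mu=\rho^{-1}\nu|_Y$ is balanced and, when $M$ is unrestricted, satisfies $\tilde s=0$ almost everywhere. In that event it equals $\int L\,d\mu+\frac12\nu\{\infty\}$, which is positive by the first part of the proof. The minimum is attained, so both sides are positive. Evaluating the left side at point masses gives (12). ∎

### 3.4. Global stability and the converse

We complete the two theorems, starting with the constructive statements.

**Proof of Theorem 3.** Items 1 and 2 were proved above, and the negative parts of items 3 and 4 are Proposition 6.

Let $\bar u<\min K'$, and take $V$ from Proposition 8 with $M=0$. Since $V-\mathcal H$ depends only on $\zeta$, we have $\dot V\le\tilde u\tilde y-c\rho$ for all $(x,u)$. Near $\bar x$, the function $V$ is a positive definite quadratic form in $\tilde x$, and globally it differs from $\mathcal H$ by $O(1+\|x\|)$. Thus it attains its minimum. By (12), it has no critical point other than $\bar x$. Hence $c\rho\le V\le C\rho$, which proves item 4.

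Now let $\bar u\notin K'$, and take $V$ from Proposition 8. The function

$$V_1=V-\tilde s^2-\tilde s\tilde d=\tfrac12\|\zeta\|^2+\psi_0+\psi$$

depends only on $\zeta$, so its derivative does not depend on $u$. By (12) and Young's inequality, $\dot V_1\le-c\rho+M_1\tilde s^2$ for some $M_1>0$. Therefore $V_2=\frac12\tilde s^2+V_1/M_1$ satisfies

$$\dot V_2\le\tilde u\tilde s-c\rho\qquad\text{for all }(x,u). \tag{13}$$

As before, $c\rho\le V_2\le C\rho$. Setting $u=\bar u$ shows that $\bar x$ is GES. ∎

**Proposition 9.** *For every rational system, the set $\mathcal S$ of inputs with a GES equilibrium is effectively open.*

**Proof.** Since $R>0$, there is a rational $h_0>0$ such that $\dot H\le-cH$ whenever $H\ge h_0(1+\bar u^2)$. Let $\mathcal S_j$ be the set of inputs $\bar u$ for which there are an equilibrium $\bar x$, a number $h_1>h_0(1+\bar u^2)$, and a polynomial $V$ of degree at most $j$ with

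$$V(\bar x)=0,\qquad V\ge\rho\ \text{ and }\ \dot V\le-\rho\ \text{ on }\{H\le h_1\}. \tag{14}$$

This ellipsoid is forward invariant and contains $\bar x$ in its interior. Inside it, (14) gives an exponential estimate, and outside it $H$ decays exponentially. Hence $\mathcal S_j\subseteq\mathcal S$.

By Peet's theorem [21], a smooth system that satisfies an exponential stability estimate on a ball has a polynomial Lyapunov function with $c\rho\le V\le C\rho$ and $\dot V\le-c\rho$ on that ball. Thus $\mathcal S=\bigcup_j\mathcal S_j$.

Each $\mathcal S_j$ is open. Indeed, the Jacobian at $\bar x$ is Hurwitz, so a nearby input has a nearby equilibrium. In coordinates centered at the equilibrium, the vector field changes only by a small linear term. The translate of $2V$ then satisfies (14) with a slightly smaller $h_1$.

Finally, $\mathcal S_j$ is defined by a first-order formula over the reals with rational coefficients. Such sentences are decidable [22], so we can list all rational intervals contained in some $\mathcal S_j$. ∎

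**Proof of Theorem 4.** Statement 3 implies statement 2, which implies statement 1 by Proposition 9. Assume statement 1. After a rational rescaling of the port, we may assume $K\subset(1,\infty)$.

Write (6) in the coordinates $(s,d,a,w,\xi)$ and take $s$ as the output. By (8), the result is again a rational system, with

$$Q=I,\qquad G=e_s,\qquad R=I-\tfrac12(e_se_a^\top+e_ae_s^\top)>0,$$

where $e_s,e_a$ are the coordinate vectors of $s$ and $a$. For $\bar u\notin K'$, it is strictly shifted passive by (13). For $\bar u\in K'$, it has an equilibrium that is not GAS, so none of its equilibria is GES or strictly shifted passive. Multiplying $G$ by $4/\eta$ gives statement 3. ∎

**Remark 10.** In the last system, the nonconvergent solution of Proposition 6 has output identically equal to $\bar y$. So at the excluded inputs, no feedback $u=\bar u-K_P\tilde y$ restores global stability or strict shifted passivity.

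## 4. Polynomial Flows with Prescribed Bounded Motions

This section supplies the vector field used above. Its notation is independent of Section 3.

**Proposition 11.** *For every compact, effectively closed $K'\subset(0,\infty)$, there is a vector field $f$ satisfying Assumption 1.*

The empty set is handled by $f=(0,1)$, so we assume $K'\ne\emptyset$.

### 4.1. A stack machine

A *stack machine* has finitely many states and finitely many stacks, each holding an infinite word over a finite alphabet. A *reading* consists of the state and the top symbols. For each reading, the machine either halts or makes a step. In a step it enters a prescribed state and, on each stack, pushes a prescribed symbol, pops, or does nothing.

Stack 1 will have the alphabet $\{0,\dots,\lceil\max K'\rceil\}$. For $p\in\mathbb R$, the *$p$-balance* of a run starts at zero. It changes by $p-c$ when $c$ is popped from stack 1, and by $c-p$ when $c$ is pushed on it.

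**Lemma 12.** *There is a stack machine with the following properties.*

1. *For each $p\in K'$, some infinite run has its $p$-balance in $[0,1]$ at all times.*
2. *For real $p\notin K'$, no infinite run, from any configuration, has bounded $p$-balance.*

**Proof.** We start with an auxiliary machine $T$. It pops symbols $c_1,c_2,\dots$ from stack 1 and never pushes on it. It uses two other stacks as a Turing tape, above markers that it pushes in its first step. Its computation from the initial state thus depends only on stack 1.

Let $\Sigma_n=c_1+\dots+c_n$. After popping $c_n$, the machine $T$ halts if the interval $[(\Sigma_n-1)/n,(\Sigma_n+1)/n]$ lies in one of the first $n$ intervals enumerating $\mathbb R\setminus K'$. It has two properties.

- (T1) If $p\in K'$ and $|\Sigma_n-np|\le1$ for all $n$, then $T$ never halts.
- (T2) If $p\notin K'$ and $C>0$, there is $t$ such that $T$ cannot run for $t$ steps from its initial state with $p$-balance in $[-C,C]$.

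For (T2), choose $n$ so that $[p-(C+1)/n,\,p+(C+1)/n]$ lies in one of the first $n$ intervals. There are finitely many inputs of length $n$, so the $n$-th test finishes within a bounded time.

Now add a log stack, a return stack, and two *piles* $\Pi_0,\Pi_1$ over the alphabet $\{\bullet,\#\}$. The *height* of a pile is the number of tokens $\bullet$ above its topmost $\#$, and may be infinite. The machine executes the following procedure, in which $\Pi_i$ is the *own* pile and $\Pi_{1-i}$ is the *source*.

> **Run**$(i)$:
> 1. Push $\#$ on the own pile and put $T$ in its initial state.
> 2. While the source has positive height: move a token from it to the own pile; execute one step of $T$ and push its reading on the log, halting if $T$ halts; **Call**.
> 3. While the own pile has positive height: move a token from it to the source; pop the log and undo the recorded step; **Call**.
> 4. Pop $\#$ from the own pile and return.
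>
> **Call**: If the source has height zero, do nothing. Otherwise save the line number and the state of $T$ on the return stack, execute Run$(1-i)$, and restore the saved data. Then halt if the source has height zero.

The index $i$ is kept in the finite control and flips at each call and return. To undo a step means to pop where it pushed, to push back the recorded symbols where it popped, and to restore the recorded state. These rules make sense for arbitrary stack contents.

The *size* of an activation of Run is the sum of the two heights at its loop tests. A call is made only when the source has positive height, and its size is the caller's own height. Induction on the size therefore gives the following, provided the machine does not halt.

- An activation started at line 1 with finite size $n$ performs the first $n$ steps of $T$, and then returns with all stacks and the balance restored.
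- An activation started at line 1 with infinite size makes only calls of finite size, and performs steps of $T$ forever.

For item 1, start Run$(0)$ with $\Pi_1=\bullet\bullet\cdots$ and with $c_j=\lfloor jp\rfloor-\lfloor(j-1)p\rfloor$ on stack 1. This stack always holds a tail $c_{n+1}c_{n+2}\cdots$, and the balance is then $np-\lfloor np\rfloor$. Every tail satisfies the hypothesis of (T1). The last test of Call never fails, because calls restore the piles. So the run is infinite.

For item 2, suppose that an infinite run has bounded $p$-balance. By (T2), there is $t$ such that every call made during the run has size less than $t$. In particular, all these calls return.

Consider the activation in progress at the first loop test. It cannot stay in line 2 forever, since it would make calls of unbounded size. It cannot stay in line 3 forever, since it would make a call of infinite size. Hence it returns. The same holds for each activation that is subsequently resumed from the initial contents of the return stack.

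When an activation of size $n$ returns, the resumed activation has own height $n$. By the last test of Call, its source has positive height, so its size is at least $n+1$. Eventually, therefore, an activation is resumed with own height greater than $t$ and positive source height. Its next call has size at least $t$, a contradiction. ∎

### 4.2. Exact simulation by a polynomial flow

Popping a stack amplifies errors, so the stack contents must be updated exactly. We obtain the updates as monodromy maps. These depend only on the homotopy class of a path, which leaves room to approximate the path.

**Proof of Proposition 11.**

*Step 1: affine coding.* Let the machine of Lemma 12 have stacks $1,\dots,k$. Add a stack $0$ on which every step pushes its own reading. Below, $e$ ranges over the nonhalting readings. Identify the symbols of each stack with distinct integers in $\{0,\dots,c^*\}$, keeping the values on stack 1.

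Choose a positive integer $l$ such that $\lambda=\exp(-2\pi l)$ satisfies $\lambda(c^*+1)\le\frac14$. Put

$$\Delta=\{m\in\mathbb C:|m|\le c^*+1\},\qquad g_c(m)=c+\lambda m,\qquad\Delta_c=g_c(\Delta).$$

The discs $\Delta_c$ are disjoint and lie in the interior of $\Delta$. Code the word $c_1c_2\cdots$ by $\sum_jc_j\lambda^{j-1}$.

For $e=(q,c_1,\dots,c_k)$, define

$$D_e=\Big(\bigcup_{e'\text{ leading to state }q}\Delta_{e'}\Big)\times\Delta_{c_1}\times\dots\times\Delta_{c_k}.$$

Let $\Gamma_e$ act by $g_e$ on coordinate $0$. On coordinate $j\ge1$, let it act by $g_c$, $g_{c_j}^{-1}$ or the identity, according to whether the step pushes $c$, pops, or does nothing. The sets $D_e$ are pairwise disjoint, and so are the sets $\Gamma_e(D_e)$.

After its first step, an infinite run gives a sequence

$$m^{n+1}=\Gamma_{e_n}(m^n),\qquad m^n\in D_{e_n}. \tag{15}$$

Here $m^n$ lies in the set $D^0_{e_n}$ of codes belonging to $D_{e_n}$, which is a compact subset of its interior.

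Conversely, the readings of any sequence (15) are those of an infinite run. To see this, assign to a point of $\Delta$ the finite or infinite word obtained by applying the branches $g_c^{-1}:\Delta_c\to\Delta$ for as long as possible. The maps $g_c^{\pm1}$ act on these words as push and pop. Extend the finite initial words arbitrarily. The added symbols are never read, because $m^n\in D_{e_n}$ for all $n$.

*Step 2: monodromy.* On $\mathbb C\setminus\{0,1\}$, with base point $\frac12$, consider

$$\frac{dm}{d\sigma}=\frac{\mathrm il\,m}\sigma+\frac1{\sigma-1},\qquad\frac{do}{d\sigma}=\frac1{\sigma-1}-\frac p\sigma. \tag{16}$$

Continuation once counterclockwise around $0$ acts on $m$ by an affine map with multiplier $\lambda$. Continuation around $1$ is the translation by $2\pi\mathrm i\,2^{-\mathrm il}\ne0$. In a suitable affine coordinate over the base point, these maps are $m\mapsto\lambda m$ and $m\mapsto m+1$. We use that coordinate when referring to $D_e$.

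The loop that goes once around $0$ and then $c$ times around $1$ induces $g_c$ and changes $o$ by $2\pi\mathrm i(c-p)$. The reversed loop induces $g_c^{-1}$ and the opposite change.

Give each stack a pair $(\sigma_j,m_j)$, and attach $o$ to $\sigma_1$. Let $\beta=(\sigma_0,\dots,\sigma_k,\omega)$, where $\omega$ is an additional real variable, and let $\beta_*=(\frac12,\dots,\frac12,0)$. For each $e$, choose a smooth loop $\gamma_e$ on $[0,2\pi]$ such that:

- it equals $\beta_*$ near the endpoints;
- its complex components move only during $[2,4]$, and trace the loops above that induce $\Gamma_e$;
- its real component equals the integer $e$ on $[2,4]$.

*Step 3: tubes.* For small $\delta$, put

$$\Theta_e(t,\delta,m)=(t,\ \gamma_e(t)+\delta,\ m').$$

Here $m'$ is the continuation of $m$ along $\gamma_e|_{[0,t]}$ and then along the segment to $\gamma_e(t)+\delta$. This is a smooth chart. By the monodromy theorem, a curve in this chart satisfies the first equation of (16) on every stack exactly when its chart coordinate $m$ is constant.

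Let $Z_e=\Theta_e\big([0,2\pi]\times\{\|\delta\|\le\epsilon\}\times D_e\big)$. For $\epsilon=0$, these compact sets are disjoint. This follows from disjointness of the $D_e$ for $t\le2$, from the real component for $2\le t\le4$, and from disjointness of the $\Gamma_e(D_e)$ for $t\ge4$. Fix $\epsilon>0$ so small that the charts are defined and the $Z_e$ remain disjoint.

Introduce a clock $\tau\in\mathbb C$. Let $Z$ be the compact set of $(\tau,\beta,m)$ such that $\frac12\le|\tau|\le2$ and $(t,\beta,m)\in\bigcup_eZ_e$ for some argument $t\in[0,2\pi]$ of $\tau$. On $Z_e$, prescribe for $\beta$ the velocity $\dot\gamma_e(t)-\delta$. At $t=0$ and $t=2\pi$ this equals $\beta_*-\beta$, so it defines a continuous function on $Z$.

*Step 4: a polynomial field.* Consider

$$\begin{gathered}\dot p=0,\qquad\dot\tau=\mathrm i\tau,\qquad\dot\omega=U,\qquad\dot\sigma_j=\sigma_j(\sigma_j-1)U_j,\\ \dot m_j=\big(\mathrm il(\sigma_j-1)m_j+\sigma_j\big)U_j,\qquad\dot o=\big(\sigma_1-p(\sigma_1-1)\big)U_1.\end{gathered} \tag{17}$$

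The functions $U$, $\operatorname{Re}U_j$ and $\operatorname{Im}U_j$ are rational polynomials in the real coordinates of $(\tau,\beta,m)$. By the Weierstrass theorem, we can choose them so that $\dot\beta$ is within $\epsilon/2$ of the prescribed velocity on $Z$. Whatever the choice, the solutions obey (16) exactly.

Suppose that a solution stays in $Z$ for all positive time. By connectedness, it lies in a single $Z_e$ during each full turn of the clock, so it yields a sequence (15) and hence an infinite run. By homotopy invariance, the change of $o$ from the beginning of the first full turn equals $2\pi\mathrm i$ times the $p$-balance of this run, up to an error of at most $C(1+|p|)$. If $o$ is bounded, Lemma 12 gives $p\in K'$.

Conversely, let $p\in K'$ and take the sequence (15) of the run in item 1 of Lemma 12. Start (17) at $\tau=1$, $\beta=\beta_*$, $m=m^0$, $o=0$. In each chart we have $\|\dot\delta+\delta\|\le\epsilon/2$, so the bound $\|\delta\|\le\epsilon/2$ persists. The solution therefore follows the run forever, and $o$ is bounded uniformly in $p\in K'$.

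Let $\mathcal K_0$ be the closure of the union of these solutions for times at least $2\pi$. Let $\mathcal K_1=Z\times\{|p|,|o|\le C_1\}$ with $C_1$ large. Then $\mathcal K_0$ is a compact subset of the interior of $\mathcal K_1$. Indeed, its points have $|\tau|=1$, $\|\delta\|\le\epsilon/2$, and chart coordinate in some $D_e^0$. At $\tau=1$, this holds in both an incoming and an outgoing chart.

*Step 5: escape.* Choose a rational polynomial $\phi$ with $\phi\le0$ on $\mathcal K_0$ and $\phi\ge2$ outside $\mathcal K_1$. To obtain one, take a continuous function equal to $-2$ on $\mathcal K_0$ and to $3$ outside $\mathcal K_1$. Approximate it within $1$ on a ball $\|X\|\le R_1$ containing $\mathcal K_1$ in its interior. Then add $C_2(\|X\|^2/R_1^2)^j$, choosing first $C_2$ and then $j$ large.

Let $|\dot\phi|\le C_3$ on $\mathcal K_1$, and append to (17) the scalar equation

$$\dot\chi=\chi^2+M\phi,$$

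with rational $M>\pi^2C_3^2$. In real coordinates, with $p$ listed first, this defines $f$.

Along solutions in $\mathcal K_0$, the interval $[-(M\max_{\mathcal K_0}|\phi|)^{1/2},0]$ is forward invariant for $\chi$. This proves Assumption 1(a).

Suppose that a solution with $p\notin K'$ exists for all positive time. By Step 4, it lies outside $\mathcal K_1$ at some time. Since $\{\phi<2\}\subset\mathcal K_1$, we have $\phi\ge1$ during the next $1/C_3$ units of time. But $\dot\chi\ge\chi^2+M$ forces blow-up within time $\pi/\sqrt M<1/C_3$. Hence every solution with $p\notin K'$ escapes in finite time, which proves Assumption 1(b). ∎

## 5. Case Studies

We now apply the construction to an interval, a single point, and a Cantor set.

### 5.1. Critical loads

**Corollary 13.** *Let $1<u^*<u_1$, with $u^*$ lower semicomputable and $u_1$ rational. There is a rational system with $Q=R=I$ and equilibria $\bar x=\bar ug$ such that:*

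- *condition (3) holds exactly for $|\bar u|\le1$;*
- *$\bar x$ is strictly shifted passive and GES for $\bar u<u^*$;*
- *$\bar x$ is neither shifted passive nor GAS for $u^*<\bar u\le u_1$.*

*Conversely, if a rational system has a nonnegative input without a GES equilibrium, then the smallest such input is positive and lower semicomputable.*

**Proof.** Apply Theorem 3 to the effectively closed set $K=[u^*,u_1]$. For the converse, the set $\mathcal S$ of Proposition 9 is open and contains $0$. By compactness, we can list the rationals $q>0$ with $[0,q]\subset\mathcal S$, and their supremum is the input in question. ∎

After rescaling the port, the finite critical loads for global exponential stability are thus exactly the positive lower semicomputable numbers.

**Corollary 14.** *For every rational $\varepsilon>0$, there is one rational system with $Q=R=I$ and equilibria $\bar x=\bar ug$ with the following properties.*

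1. *Every $\bar u\in[1,1+\varepsilon]$ satisfies $B+B^\top\le2(1+\varepsilon)R$.*
2. *No algorithm decides, from a rational $\bar u$ in this interval, whether the system is shifted passive at $\bar x$. The same holds for strict shifted passivity, GAS and GES.*
3. *No computable function of the rational input bounds, on the stable inputs of this interval, the least degree of a Lyapunov function (14).*

**Proof.** In Corollary 13, take $u_1=1+\varepsilon$ and $u^*=1+\varepsilon\sum_j4^{-j}$, where $j\ge1$ ranges over the indices of halting Turing machines. This number is lower semicomputable but not computable, and in particular irrational. Item 1 follows from (2) and (7). An algorithm as in item 2 would compute $u^*$ by bisection. A bound as in item 3 would give such an algorithm, since membership in each $\mathcal S_j$ is decidable. ∎

### 5.2. Equilibrium-independent passivity

**Corollary 15.** *There is an $n$ such that no algorithm decides whether a rational system with $n$ states and $Q=R=I$ is shifted passive at all of its forced equilibria.*

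**Proof.** Take $K'$ and $f$ from the system in Corollary 14, so that membership of rationals in $K'$ is undecidable. For rational $p_0$, append to $f$ the equation $\dot X_{N+1}=X_1-p_0$. The new field satisfies Assumption 1 for the set $K'\cap\{p_0\}$, with the same $C_f$. The same $\eta$, $D$ and $\gamma$ can be used. The resulting system (6) has fixed dimension, and its coefficients are computable from $p_0$.

If $p_0\notin K'$, the proof of Theorem 3 shows that the equilibrium of Section 3.1 is strictly shifted passive, and hence the only equilibrium, for every input. If $p_0\in K'$, Proposition 6 gives equilibria that are not shifted passive. ∎

### 5.3. A Cantor set of unstable loads

Let $K$ be the middle-thirds Cantor set placed in $[2,3]$. Theorem 4 gives a rational system that is strictly shifted passive and GES for almost every constant input, and that loses both properties at uncountably many inputs. Its set of stable inputs has infinitely many components, so it is not semialgebraic. Consequently, no test made of finitely many polynomial matrix inequalities in the input and in finitely many auxiliary unknowns is exact for this system, even if the test has arbitrary real coefficients.

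## 6. Conclusion

For strictly dissipative quadratic affine pH systems with rational data, we have characterized the compact sets of positive inputs on which global exponential stability can fail, and shown that strict shifted passivity can fail on the same sets. Shifted passivity and global stability are already undecidable within an arbitrarily small relative margin of the condition in [6].

Our systems have large dimension, and we do not require their interconnection matrices to satisfy the Jacobi identity. Exact criteria therefore remain possible for particular low-order models. It would be of interest to find the smallest dimension in which undecidability occurs, and to determine whether it persists for Lie–Poisson structures.
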